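# On the necessity of the sub-gamma condition for Bayesian deep nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds for the negative log-likelihood loss contain a complexity term that is often assumed to be sub-gamma. We ask whether Bayesian learning itself needs this assumption, and show that it does. For a fixed ReLU classifier with an i.i.d. symmetric unimodal prior of full support, the Bayes posterior is risk-consistent for all distributions with bounded inputs if and only if the complexity term is sub-gamma. For a Gaussian prior of any variance, this happens exactly when the net has at most two layers. At depth $L$, with $m$ examples and inverse temperature $\lambda$, the worst-case risk under a Gaussian prior is $\Theta(1+\lambda^{L/2}/m)$. From depth three on, there is a fixed distribution on which the posterior's training loss vanishes while its risk diverges polynomially, almost surely.

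## 1 Introduction

Bayesian deep nets usually combine a Gaussian prior with the negative log-likelihood (NLL) loss. Neither the weights nor the loss are bounded, so generalization bounds must control a moment generating function, the complexity term $C(\lambda,p)$. Adi et al. (2020) bound this term by input gradients. Their experiments suggest that it is sub-gamma for deep nets, and that depth permits larger $\lambda$, up to the value $\lambda=m$ that gives the Bayes posterior. However, the sub-gamma property enters such work only as a sufficient condition. When it fails, does the learner fail too, or only the proof?

In this work we show that the learner fails. The sub-gamma property, bounded worst-case risk, and consistency for every distribution are equivalent (Theorem 2). We then determine the worst-case risk at every $\lambda\ge1$ up to constant factors, and the exact range of $\lambda$ that is consistent (Theorem 3). For the Bayes posterior, a single distribution nearly attains the worst case at all large sample sizes (Theorem 4). Table 1 summarizes the Gaussian case, where depth reduces the admissible $\lambda$.

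| Depth | $\lambda>0$ with $C(\lambda,p)<\infty$ | Worst-case risk at $\lambda=m$ | Consistent $\lambda\to\infty$ |
|---|---|---|---|
| $1$ | all | $\Theta(1)$ | $O(m^2)$ |
| $2$ | a bounded interval | $\Theta(1)$ | $O(m)$ |
| $L\ge3$ | none | $\Theta(m^{L/2-1})$ | $O(m^{2/L})$ |

*Table 1: A fixed ReLU net with a Gaussian prior of any fixed variance. The second column refers to nondegenerate data.*

The mechanism is as follows. To fit a constant fraction of the sample, the posterior accepts a prior cost of order $m$. This buys weights of order $\sqrt m$ and logits of order $m^{L/2}$. An unseen example of probability $1/m$ can then add $m^{L/2-1}$ to the risk. We show that data can force this behavior, and that nothing worse can happen.

## 2 Related work

PAC-Bayesian bounds for unbounded losses were developed by Alquier et al. (2016) and, under the sub-gamma assumption, by Germain et al. (2016). Adi et al. (2020) and Gat et al. (2022) use log-Sobolev inequalities. Haddouche et al. (2021) and Casado et al. (2024) let the loss assumptions depend on the hypothesis. Wang and Yang (2026) obtain fast rates for ReLU classifiers with compact parameter sets and bounded logits. These works give sufficient conditions. In contrast, we give a necessary and sufficient one, with unconstrained weights.

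Norm-based bounds for nets with weights of size $t$ scale as $t^L/\sqrt m$ (Golowich et al., 2018). Relative deviation bounds improve this to $t^L\log m/m$ for a fixed architecture (Haussler, 1992). Neither suffices when $t^L$ is of order $m$, which is the critical case here. We remove the logarithm using margin-type covers (cf. Bartlett, 1998) at every loss level.

Vladimirova et al. (2019) showed that Gaussian weights induce heavier tails in deeper layers. Our criterion for finiteness of $C(\lambda,p)$ reflects the same phenomenon and is the easy part of our result. Its equivalence to consistency is, to our knowledge, new.

Posterior concentration for neural nets is known in Hellinger-type distances or with truncated outputs (Lee, 2000; Kong and Kim, 2024). Grünwald and Mehta (2020) show that an additional witness condition turns Hellinger-type convergence into risk convergence. Grünwald and Langford (2007) and Grünwald and van Ommen (2017) exhibit Bayesian inconsistency for large misspecified model families. Our examples use one finite net, its usual prior, and data on which its risk can be arbitrarily small.

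Two ideas in our construction have precedents. Rare examples with large loss drive lower bounds for proper logistic regression (Hazan et al., 2014). Composed zigzags and counts of linear pieces appear in Montúfar et al. (2014), Telgarsky (2016) and Serra et al. (2018).

## 3 Background

Let $f_w:\mathbb R^d\to\mathbb R^k$ be a fully connected net with $L\ge1$ layers, ReLU activation $\sigma$, and parameters $w\in\mathbb R^P$. Each layer may or may not have biases. We assume $d\ge3$, $k\ge2$, and hidden widths $n_1,\dots,n_{L-1}\ge4$. The NLL loss is
$$\ell(w,x,y)=\log\sum_je^{f_w(x)_j}-f_w(x)_y .$$
Its mean under a distribution $D$ is $L_D(w)$, and its mean over $S\sim D^m$ is $L_S(w)$. Unless stated otherwise, inputs lie in $[-1,1]^d$. We call $D$ *nondegenerate* if at least two labels have positive probability and $x\ne0$ almost surely.

The prior $p$ has i.i.d. coordinates with density $e^{-V(|u|)}$, where $V:[0,\infty)\to\mathbb R$ is nondecreasing. It has *tail exponent* $\alpha>0$ if $V(t)=\Theta(t^\alpha)$ as $t\to\infty$. Gaussian priors have $\alpha=2$ and Laplace priors have $\alpha=1$. The letters $c,K$ denote positive constants that depend only on the architecture and prior, and may change between lines.

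**Theorem 1** (Alquier et al., 2016). *Fix $\lambda>0$ and $\delta\in(0,1]$, and set*
$$F_\lambda(q)=\lambda\,\mathbb E_qL_S+KL(q\|p),\qquad C(\lambda,p)=\log\mathbb E_{w\sim p,\,S\sim D^m}e^{\lambda(L_D(w)-L_S(w))}.$$
*With probability at least $1-\delta$, every $q$ satisfies $\lambda\,\mathbb E_qL_D\le F_\lambda(q)+C(\lambda,p)+\log(1/\delta)$.*

The minimum of $F_\lambda(q)$ is $F_\lambda=-\log\mathbb E_pe^{-\lambda L_S}$. It is attained by $q_\lambda=p\,e^{F_\lambda-\lambda L_S}$, so
$$\mathbb E_{q_\lambda}L_S\le F_\lambda/\lambda,\qquad q_\lambda\le e^{F_\lambda}p. \tag{1}$$
The Bayes posterior is $q_m$. We write $R_\lambda=\mathbb E_{q_\lambda}L_D$ for the risk of $q_\lambda$.

**Definition 1.** The complexity term is *sub-gamma* if there are $v,b>0$ with $C(\lambda,p)\le\frac{\lambda^2v}{2(1-\lambda b)}$ for $0<\lambda<1/b$.

**Definition 2.** The sequence $q_{\lambda_m}$ is *consistent at $D$* if $R_{\lambda_m}\to\inf_wL_D(w)$ in probability.

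We split the loss as $\ell=h+\psi$, where $h=\max_jf_w(x)_j-f_w(x)_y\ge0$ and $0\le\psi\le\log k$. We also set $g_w=(f_w)_1-(f_w)_2$ and note that $\ell(w,x,2)\ge g_w(x)$.

Let $|w|=\max(1,\|w\|_\infty)$ and $t\ge|w|$. Dividing all weights by $t$, and the biases of layer $l$ by $t^l$, gives $\bar w\in[-1,1]^P$ with
$$f_w=t^Lf_{\bar w}. \tag{2}$$
The net is Lipschitz in $(w,x)$ on compact sets. Hence there is a constant $A\ge1$ such that, on $\{|w|\le t\}$, each of $\ell,h,\psi,g$ is bounded by $At^L$, is $At^L$-Lipschitz in $x$, and is $At^{L-1}$-Lipschitz in $w$, in the sup norms.

## 4 The sub-gamma condition characterizes consistency

Our main theorem shows that the complexity term, which involves no training, determines whether Bayesian training succeeds on all data.

**Theorem 2.** *The following are equivalent.*

1. *The complexity term is sub-gamma for every $D$ and $m$.*
2. *$C(\lambda,p)<\infty$ for some nondegenerate $D$, some $m$ and some $\lambda>0$.*
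3. *$\liminf_{t\to\infty}V(t)/t^L>0$.*
4. *$\sup_{m,D}\mathbb E_SR_m<\infty$.*
5. *The Bayes posterior is consistent at every $D$.*

*If they fail, there is a $D$ with $\inf_wL_D(w)=0$ for which, along a subsequence of sample sizes, the risk of a draw $w\sim q_m$ tends to infinity in probability.*

The proof uses three lemmas. The first controls the objective and the size of the weights.

**Lemma 1.** *The following hold for every sample.*

*(a) If $|w_0|\le t$ and $0<\eta\le1$, then*
$$F_\lambda\le\lambda(L_S(w_0)+\eta)+PV(2t)+P\log\big(A(2t)^L/\eta\big). \tag{3}$$
*In particular, $F_\lambda\le K\lambda$ for $\lambda\ge1$.*

*(b) If $\liminf V(t)/t^\alpha>0$, then $\mathbb E_pe^{c|w|^\alpha}<\infty$ and $\mathbb E_{q_\lambda}|w|^L\le K(1+F_\lambda)^{L/\alpha}$.*

*Proof.* On the cube with center $w_0$ and side $r=\eta/(A(2t)^L)$, we have $L_S\le L_S(w_0)+\eta$. Its prior mass is at least $r^Pe^{-PV(2t)}$. This proves (3), and $w_0=0$ gives the special case.

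The exponential moment in (b) is finite because $|w|^\alpha\le1+\sum_i|w_i|^\alpha$. By (1) and Markov's inequality, $q_\lambda(c|w|^\alpha>F_\lambda+u)\le Ke^{-u}$. Integrating this tail proves (b). ∎

The second lemma shows that large weights cost only $|w|^L/m$, and less for a fixed distribution.

**Lemma 2.** *(a) For every $D$ and $m$ there is $Y(S)\ge0$ with $\mathbb EY\le K$ such that, for all $w$,*
$$L_D(w)\le2L_S(w)+\log k+Y|w|^L/m .$$
*(b) Fix $D$ and $\eta>0$. With probability tending to one as $m\to\infty$, all $w$ satisfy*
$$L_D(w)\le(1+\eta)L_S(w)+\eta\,(1+|w|^L/m).$$

The third provides examples that force a large logit elsewhere. The net can nevertheless fit the opposite label arbitrarily close to that location.

**Lemma 3.** *Let $N=\prod_{l<L}(n_l+1)$. There are sets $X_\epsilon$ of $2N$ labeled examples, for $0<\epsilon\le1$, and examples $z_s=(x_s,2)$ with $\|x_s-x_0\|_\infty=s$, for $0\le s\le1$, with these properties.*

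*(a) If $w$ has loss at most $1/4$ on each example of $X_\epsilon$, then $g_w(x_0)\ge1/\epsilon$.*

*(b) For $B\ge1$ and $0<\theta\le1$ there is $w_{B,\theta}$ with $|w_{B,\theta}|^L\le KB/\theta$. Its loss is at most $ke^{-B\epsilon}$ on every $X_\epsilon$, at most $ke^{-B}$ on $z_s$ for $s\ge\theta$, and at most $KB$ on $z_s$ for $s<\theta$.*

Lemmas 2 and 3 are proved in the appendix. Letting $\theta\to0$ and then $B\to\infty$ in Lemma 3(b) shows that $\inf_wL_D(w)=0$ for every mixture of examples from the sets $X_\epsilon$ and examples $z_s$ with $s>0$. Moreover, if each example of $X_\epsilon$ makes up at least a fraction $\mu$ of the sample, then Lemma 3(a) and Markov's inequality give, for every $q$,
$$q\big(g_w(x_0)<1/\epsilon\big)\le4\,\mathbb E_qL_S/\mu. \tag{4}$$

*Proof of Theorem 2.* We proceed in three steps. We first show that conditions 1–3 are equivalent. We then derive 4 and 5 from 3. Finally, when 3 fails, we construct a distribution that violates both 4 and 5.

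**Step 1.** Assume condition 3. The variable $\Delta=L_D(w)-L_S(w)$ is centered under $p\otimes D^m$, and $|\Delta|\le A|w|^L$. Lemma 1(b) gives $\mathbb Ee^{c|\Delta|}\le K$, so $\mathbb E|\Delta|^j\le Kj!\,c^{-j}$. Thus $C(\lambda,p)\le K\sum_{j\ge2}(\lambda/c)^j$, which is condition 1. Clearly 1 implies 2.

Now let $D$ be nondegenerate. For later use we only assume $\mathbb E\|x\|<\infty$. Choose a bounded set $E$ of examples with a common label $y_0$ and $D(E)>0$. Take $w_0\in(-1,1)^P$ with zero biases that computes a positive multiple of $\sigma(\pm x_i)e_{y_0}$. Then $h(w_0,\cdot)=0$ on $E$, while $\mathbb E_Dh(w_0,\cdot)=3\gamma>0$ for a suitable coordinate and sign.

By continuity, there is a cube $Q\subset[-1,1]^P$ centered at $w_0$ on which $\mathbb E_Dh\ge2\gamma$ and $\sup_Eh\le\gamma$. For $t\ge1$ and $w\in tQ$, the vector $\bar w$ in (2) lies in $Q$. Hence $\Delta\ge\gamma t^L-\log k$ whenever $S\in E^m$, and
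$$e^{C(\lambda,p)}\ge D(E)^m\,k^{-\lambda}\operatorname{vol}(Q)\,\sup_{t\ge1}e^{\lambda\gamma t^L-PV(t)}. \tag{5}$$
If condition 3 fails, this is infinite for all $m$ and $\lambda>0$. So 2 implies 3.

**Step 2.** Under condition 3, Lemma 1 and (1) give $\mathbb E_{q_m}L_S\le K$ and $\mathbb E_{q_m}|w|^L\le Km$ for every sample. Lemma 2(a) yields condition 4.

For condition 5, suppose more generally that
$$\lambda_m\to\infty,\qquad \sup_S\mathbb E_{q_{\lambda_m}}|w|^L\le Mm \tag{6}$$
for some $M$ and all large $m$. Fix $w_0$ and $0<\eta\le1$. By Lemma 2(b), (1) and (3), with probability tending to one,
$$R_{\lambda_m}\le(1+\eta)\big(L_S(w_0)+\eta+o(1)\big)+\eta(1+M).$$
Since $L_S(w_0)\to L_D(w_0)$, and $w_0$ and $\eta$ are arbitrary, (6) implies consistency at every $D$.

**Step 3.** We treat any sequence $\lambda_m$ such that
$$\liminf_{m\to\infty}\frac{V(Mm^{1/L})+\log m}{\lambda_m}=0\quad\text{for every }M\ge1. \tag{7}$$
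If condition 3 fails, $\lambda_m=m$ satisfies (7): take $m=\lfloor(t/M)^L\rfloor$ along a sequence with $V(t)/t^L\to0$.

Let $\pi_j\propto2^{-j^2}$, $j\ge1$, be probabilities, and put $\eta_j=\pi_j/j$. Starting from $m_0=\theta_0=1$, we choose $m_j$ and $\theta_j$ inductively. For a candidate $m_j$, set
$$\epsilon_j=\frac{\eta_j}{2m_j},\qquad B_j=\frac{\log(k/\eta_j)}{\epsilon_j},\qquad w_j=w_{B_j,\theta_{j-1}}.$$
Then $|w_j|\le M_jm_j^{1/L}$, where $M_j$ does not depend on $m_j$. By (7) we can choose $m_j>\max(m_{j-1},1/\eta_j)$ such that $\lambda_{m_j}\ge1$ and the last two terms of (3), with $t=M_jm_j^{1/L}$ and $\eta=\eta_j$, sum to at most $\eta_j\lambda_{m_j}$.

Since $q_\lambda\le e^{K\lambda}p$, there is $T_j\ge1$ with $q_{\lambda_{m_j}}(|w|>T_j)\le1/j$ for every sample. Choose $0<\theta_j<\min(\theta_{j-1},1/(AT_j^L))$. Having made all these choices, define
$$D=\sum_{j\ge1}\pi_j\Big[\Big(1-\frac1{m_j}\Big)\operatorname{Unif}(X_{\epsilon_j})+\frac1{m_j}\delta_{z_{\theta_j}}\Big].$$
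As noted above, $\inf_wL_D(w)=0$. A sample of size $m_j$ has the following properties with probability tending to one.

- It contains no $z_{\theta_i}$ with $i\ge j$. The failure probability is at most $\sum_{i\ge j}\pi_i$.
- At most a fraction $\eta_j$ comes from the sets $X_{\epsilon_i}$ with $i>j$. Since $\sum_{i>j}\pi_i\le4^{-j}\pi_j$, the failure probability is at most $j4^{-j}$.
- Each example of $X_{\epsilon_j}$ makes up at least a fraction $\pi_j/(8N)$. Its expected count is at least $m_j\pi_j/(4N)\ge j/(4N)$, so Chebyshev's inequality applies.

On such a sample, $w_j$ has loss at most $k$ on the fraction in the second item and at most $\eta_j$ elsewhere. Therefore (3) gives $F_{\lambda_{m_j}}\le(k+3)\eta_j\lambda_{m_j}$. By (4), outside posterior probability $(32N(k+3)+1)/j$, we have both $g_w(x_0)\ge1/\epsilon_j$ and $|w|\le T_j$. For these $w$,
$$L_D(w)\ge\frac{\pi_j}{m_j}\,g_w(x_{\theta_j})\ge\frac{\pi_j}{m_j}\Big(\frac1{\epsilon_j}-1\Big)\ge j .$$
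This proves the last assertion and rules out conditions 4 and 5. ∎

Thus a Gaussian prior gives consistency at every $D$ exactly when $L\le2$, and a Laplace prior exactly when $L=1$. Student priors fail even for logistic regression. At any depth, the prior proportional to $\exp(-\sum_i|w_i|^L)$ succeeds.

### 4.1 Tempered posteriors

One can also keep the prior and change $\lambda$. The next result determines how large $\lambda$ may be.

**Theorem 3.** *Let $p$ have tail exponent $\alpha$. For all $m\ge K$ and $\lambda\ge1$,*
$$c\Big(1+\frac{\lambda^{L/\alpha}}m\Big)\le\sup_D\mathbb E_SR_\lambda\le K\Big(1+\frac{\lambda^{L/\alpha}}m\Big).$$
*If $\lambda_m\to\infty$, then $q_{\lambda_m}$ is consistent at every $D$ if and only if $\lambda_m=O(m^{\alpha/L})$.*

*Proof.* Lemma 1 gives $\mathbb E_{q_\lambda}L_S\le K$ and $\mathbb E_{q_\lambda}|w|^L\le K\lambda^{L/\alpha}$. The upper bound follows from Lemma 2(a). If $\lambda_m=O(m^{\alpha/L})$ then (6) holds, and otherwise (7) holds. This settles consistency.

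Uniformly random labels give risk at least $\log k$. It therefore remains to prove the lower bound $c\lambda^{L/\alpha}/m$ for large $\lambda$. For a small constant $\gamma>0$, put
$$\mu=\frac1{4N},\qquad B=\gamma\lambda^{L/\alpha},\qquad\epsilon=\frac{\log(32k/\mu)}B,\qquad D=\Big(1-\frac1{4m}\Big)\operatorname{Unif}(X_\epsilon)+\frac{\delta_{z_0}}{4m}.$$
For large $\lambda$ we have $B\ge1$ and $\epsilon\le1$. For $m\ge K$, with probability at least $1/2$, the sample misses $z_0$ and gives each example of $X_\epsilon$ a fraction at least $\mu$. On this event, (3) with $w_{B,1}$ and $\eta=\mu/32$ yields
$$F_\lambda\le\lambda\mu/16+KB^{\alpha/L}\le\lambda\mu/8,$$
provided $\gamma$ is small enough. By (4), $g_w(x_0)\ge1/\epsilon$ with posterior probability at least $1/2$. Hence $\mathbb E_SR_\lambda\ge1/(16m\epsilon)\ge c\lambda^{L/\alpha}/m$. ∎

Adi et al. (2020) evaluate $\lambda=m$ and $\lambda=\sqrt m$ with Gaussian priors. The first choice ceases to be consistent at every distribution at depth three, and the second at depth five.

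### 4.2 Deep models

The distribution in Theorem 3 depends on $m$, and the one in Theorem 2 is only shown to be bad along a subsequence. We now remove both restrictions. Samples are initial segments of one i.i.d. sequence.

**Theorem 4.** *Let $p$ have tail exponent $\alpha<L$, and let $\kappa>0$. There is a $D$ with $\inf_wL_D(w)=0$ such that, almost surely,*
$$\mathbb E_{q_m}L_S\to0\qquad\text{and}\qquad q_m\big(L_D(w)\ge m^{L/\alpha-1-\kappa}\big)\to1 .$$

*Proof.* For $a>0$ let $\beta=\frac{L-\alpha(a+a^2)}{\alpha+aL}$. Fix $a$ so small that $\beta>0$ and $\beta-a>L/\alpha-\kappa$. Set $B=m^\beta$ and $\theta=m^{-a-a^2}$. The choice of $\beta$ gives
$$G:=mB^{-a}=(B/\theta)^{\alpha/L},$$
which is a positive power of $m$. Implied constants below may depend on $a$.

Let $D$ be the equal mixture of two components. The first draws $j\ge0$ with probability proportional to $2^{-aj}$, and then a uniform example of $X_{2^{-j}}$. The second draws $z_s$, where $\Pr(s\le u)=u^{1/a}$ on $[0,1]$. Again $\inf_wL_D(w)=0$. Let $J$ be the largest integer with $2^J\le B/\log m$. Almost surely, the following hold for all large $m$.

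- No $z_s$ with $s<\theta$ occurs in the sample. The $m$-th example is of this kind with probability at most $m^{-1-a}$. The claim follows from Borel–Cantelli, since $\theta$ decreases to zero.
- The total loss of $w_{B,\theta}$ on examples from the first component is $O(G)$. Each summand lies in $[0,k]$ and has mean $O(\sum_j2^{-aj}e^{-B2^{-j}})=O(B^{-a})$, so Chernoff's bound gives summable failure probabilities.
- Each example of $X_{2^{-J}}$ makes up a fraction $\Omega(B^{-a}\log^am)$ of the sample, again by Chernoff's bound.

The first two items and (3), with $\eta=B^{-a}$, give $F_m=O(G)$. The Donsker–Varadhan inequality gives $c\,\mathbb E_q|w|^\alpha\le KL(q\|p)+\log\mathbb E_pe^{c|w|^\alpha}$. Thus every $q$ with $F_m(q)=O(G)$, including $q_m$, satisfies
$$\mathbb E_qL_S=O(B^{-a}),\qquad\mathbb E_q|w|^\alpha=O(G). \tag{8}$$
By the third item, (4) and Markov's inequality, with $q$-probability tending to one,
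$$g_w(x_0)\ge\frac B{2\log m},\qquad|w|^L\le\frac B\theta\log m .$$
Such a $w$ has loss at least $B/(4\log m)$ on every $z_s$ with $s\le\theta/(4A\log^2m)$. These examples have total probability $m^{-1-a-o(1)}$. Hence $L_D(w)\ge m^{\beta-1-a-o(1)}$. ∎

## 5 Examples

We now relate the results to the experimental setting of Adi et al. (2020). Throughout this section, $p=N(0,\sigma_p^2I)$.

### 5.1 Sub-Gamma Fits

Inequality (5) covers inputs with a finite first moment, and hence Gaussian classes. For $L\ge3$ and nondegenerate data it gives $C(\lambda,p)=\infty$ for all $\lambda,\sigma_p>0$. For $L=2$ it gives divergence above a value of $\lambda$ that does not depend on $m$. An average over finitely many prior draws is always finite, so a numerical sub-gamma fit can miss both effects.

### 5.2 Gaussian Classes

Adi et al. assume that $x$ given $y$ is Gaussian, and describe nets without biases. These assumptions do not restore a uniform risk bound.

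**Proposition 1.** *Let the net have no biases and $L\ge3$. For all large $m$, there are two equally likely Gaussian classes, with means and invertible covariances of norm at most one, for which $\mathbb E_SR_m\ge c\,m^{L/2-1}/\log m$.*

*Proof.* Let $\xi\sim N(0,1)$ and define $a$ by $\Pr(\xi>a)=1/(2m)$. Then $a^2\sim2\log m$ and $\mathbb E(\xi-a)_+\sim1/(2ma)$. Put $B=\gamma m^{L/2}$ and $\epsilon=\log(128k)/B$. We first take $x=\epsilon e_1$ in class 1 and $x=\frac13(\xi/a-1)e_1$ in class 2.

For large $m$, with probability at least $1/2$, at least a quarter of the sample is in class 1, all class 2 examples have $\xi\in[-2a,a]$, and at most a fraction $1/(128k)$ of the sample has $\xi>a/2$. Such a sample lies in $[-1,1]^d$.

Since $u=\sigma(u)-\sigma(-u)$, the map $x\mapsto B\langle x,e_1\rangle(e_1-e_2)$ is a net with $|w|^L\le KB$. Its training loss is at most $1/64$. For small $\gamma$, (3) with $\eta=1/128$ gives $F_m\le m/32$.

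With posterior probability at least $1/2$ we therefore have $L_S(w)\le1/16$. The class 1 loss is then at most $1/4$, so $g_w(\epsilon e_1)\ge1$. By homogeneity, $g_w(ue_1)\ge u/\epsilon$ for all $u>0$, and
$$L_D(w)\ge\frac{\mathbb E(\xi-a)_+}{6a\epsilon}\ge\frac{c\,m^{L/2-1}}{\log m}.$$
Finally, add $\tau$ times an independent standard Gaussian vector to each input. As $\tau\to0$, $L_D(w)$ and the posterior density converge pointwise, by dominated convergence. By Fatou's lemma the bound persists, with half the constant, for some small $\tau>0$. ∎

### 5.3 Variational Inference and Weight Decay

The proof of Theorem 4 uses the posterior only through (8). Its conclusion therefore extends, with $\alpha=2$ and $L\ge3$, to two common approximations.

For variational inference, take $q=N(w_{B,\theta},m^{-2b}I)$ with a large constant $b$. The Lipschitz bound in $w$ gives $\mathbb E_qL_S\le L_S(w_{B,\theta})+1/m$ for large $m$. Also $KL(q\|p)=O(|w_{B,\theta}|^2+\log m)=O(G)$. So every diagonal Gaussian that minimizes $F_m(q)$ within its family, up to a constant factor, satisfies (8).

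For weight decay, let $\hat w$ minimize $mL_S(w)+\|w\|_2^2/(2\sigma_p^2)$. Comparison with $w_{B,\theta}$ bounds this objective by $O(G)$. Hence the point mass at $\hat w$ satisfies (8).

## 6 Discussion and Future Work

For the nets and priors considered here, the sub-gamma condition is exactly what makes the Bayes posterior consistent at every distribution. At depth $L$, consistency can be secured by a prior with tail exponent $L$, or by a Gaussian prior with $\lambda$ of order $m^{2/L}$.

The results concern a fixed architecture and worst-case data. The constants are not optimized, and $N$ is exponential in the depth. The risk is the posterior average of the NLL, as in PAC-Bayesian bounds. The NLL of the averaged prediction behaves differently. By the chain rule argument of Barron (1987), its expectation, averaged over sample sizes below $m$, equals $\mathbb EF_m/m$. By (3), the limit superior of this quantity is at most $\inf_wL_D(w)$.

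We leave open the sharp dependence on width, and whether one fixed collection of Gaussian classes can cause inconsistency.

## A Appendix

### A.1 Proof of Lemma 2

Write $h_v=h(v,\cdot,\cdot)$, with population and sample means $H_D(v)$ and $H_S(v)$. Let $S(E)$ be the fraction of the sample in $E$. Fix $0<\nu\le1/5$ and $0<\tau\le A$. We claim that there is $Y_\tau\ge0$ with $\Pr(Y_\tau>u)\le e^{-u}$ such that
$$H_D(v)\le(1+4\nu)H_S(v)+\frac{2\tau}{\nu m}\Big(P\log\frac{6A}{\nu\tau}+Y_\tau\Big) \tag{9}$$
for all $v\in[-1,1]^P$ with $h_v\le\tau$ $D$-almost surely.

For $0<s<\tau$, take a regular grid $\Gamma_s$ of at most $(2A/(\nu s))^P$ points, such that each $h_v$ is uniformly within $\nu s$ of some $h_{v'}$ with $v'\in\Gamma_s$. Since $1-e^{-\nu}\ge\nu/(1+\nu)$, every event $E$ satisfies
$$\mathbb E\exp\Big(\nu m\Big[\frac{D(E)}{1+\nu}-S(E)\Big]\Big)\le1 .$$
Consequently $\mathbb Ee^{W_s}\le1$, where
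$$W_s=\nu m\max_{v'\in\Gamma_s}\Big[\frac{D(h_{v'}>s)}{1+\nu}-S(h_{v'}>s)\Big]-P\log\frac{2A}{\nu s}.$$
By Jensen's inequality, $\bar W=\tau^{-1}\int_0^\tau W_s\,ds$ also has $\mathbb Ee^{\bar W}\le1$. Set $Y_\tau=\max(\bar W,0)$.

For every $v$, the maximum in $W_s$ is at least $D(h_v>(1+\nu)s)/(1+\nu)-S(h_v>(1-\nu)s)$. If $h_v\le\tau$ almost surely, integration over $s$ gives
$$\frac{H_D(v)}{(1+\nu)^2}-\frac{H_S(v)}{1-\nu}\le\frac\tau{\nu m}\Big(P\log\frac{2eA}{\nu\tau}+Y_\tau\Big).$$
This proves (9), because $(1+\nu)^2/(1-\nu)\le1+4\nu$.

For (a), take $\tau=A$ and $\nu=1/5$. Rescale by (2), and use $h\le\ell\le h+\log k$.

For (b), fix $\delta\in(0,1)$. Choose $\nu$ with $(1+4\nu)/(1-\nu)\le1+\eta$, and then $\tau$ with
$$\frac{2\tau}\nu\Big(P\log\frac{6A}{\nu\tau}+\log\frac1\delta\Big)\le\frac\eta2 .$$
With probability at least $1-2\delta$, both $Y_\tau$ and $Y_A$ are at most $\log(1/\delta)$. On this event, (9) gives
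$$H_D(v)\le(1+\eta)H_S(v)+\eta/(2m) \tag{10}$$
whenever $h_v\le\tau$ almost surely.

Any other $h_v$ exceeds $\tau$ at a point of the support of $D$. It then exceeds $\tau/2$ on the ball of radius $\tau/(2A)$ around that point, with the label fixed. By compactness of the support, the masses of such balls are bounded away from zero. Thus $H_D(v)\ge\gamma>0$, with $\gamma$ independent of $v$. For large $m$, the last term of (9), applied with $A$ in place of $\tau$, is at most $\nu\gamma\le\nu H_D(v)$. Rearranging shows that (10) holds for these $v$ too.

It remains to treat $\psi\in[0,\log k]$. The functions $\psi(w,\cdot)$ with $|w|^L\le m^2$ have a uniform $1/m$-net of size polynomial in $m$. By Hoeffding's inequality and a union bound, all their population means are within $\eta$ of their sample means, with probability tending to one. If $|w|^L>m^2$, then $\psi\le\eta|w|^L/(2m)$ for large $m$. Adding these bounds to (10), rescaled by (2), proves (b), since $\delta$ was arbitrary. ∎

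### A.2 Proof of Lemma 3

Along any line, the net has at most $N$ affine pieces. Indeed, on each piece of the preceding layers, hidden layer $l$ adds at most $n_l$ breakpoints. We build a bias-free net that uses all $N$ pieces, and take examples that force any fitting net to do the same.

**One layer.** Fix $n\ge4$. For $0\le i\le n$ let $b_i(r)=(-1)^i(r-i)$, except that $b_2(r)=2(r-2)$. Write $b_i-b_{i-1}=a_i(r-t_i)$, where $t_i\in(i-1,i)$. Set $s_3=s_4=-1$, and $s_i=1$ otherwise. Since $\sigma(-u)=\sigma(u)-u$ and $b_2-b_4=b_0$,
$$\Lambda(r):=\sum_{i=1}^na_i\sigma\big(s_i(r-t_i)\big)=b_0(r)+\sum_{i=1}^na_i\sigma(r-t_i).$$
Thus the successive pieces of $\Lambda$ are $b_0,\dots,b_n$, and it changes sign exactly at $0,1,\dots,n$.

**Composition.** For a bias-free net with inputs $(u,v)$, we construct linear combinations $\phi_l,\chi_l$ of the units in layer $l$. On the line $v=1$, we require that $\chi_l>0$ and that $\phi_l$ has strictly alternating signs at $1+\prod_{i\le l}(n_i+1)$ increasing points of $[0,1]$. Start with $\phi_0=u-v/2$ and $\chi_0=v$.

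Given $\phi_l$ and $\chi_l$, let $n=n_{l+1}$. Scale $\chi_l$ down so that $r=\phi_l/\chi_l$ has $|r|\ge n+1$ at the alternation points. Let the next layer have units $\sigma(s_i(\phi_l-t_i\chi_l))$. Their combination with coefficients $a_i$, and the sum of units 1 and 3, are on this line
$$\phi_{l+1}=\chi_l\Lambda(r),\qquad\chi_{l+1}=\chi_l\big(\sigma(r-t_1)+\sigma(t_3-r)\big)>0 .$$
Between consecutive alternation points, $r$ traverses $[-1,n+1]$. Hence $\phi_{l+1}$ changes sign at least $n+1$ times there, which completes the induction.

Let $\Phi=\phi_{L-1}$ and $\phi(u)=\Phi(u,1)$. There are zeros $0<\zeta_1<\dots<\zeta_N<1$ interlacing the alternation points. A breakpoint lies strictly between each consecutive pair of zeros, and there are at most $N-1$ breakpoints in total. So each piece contains one $\zeta_i$ in its interior. No piece vanishes identically, since then its neighbors, and hence all pieces, would vanish.

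Let $6\rho$ be the smallest gap in $0,\zeta_1,\dots,\zeta_N,1$. After multiplying $\Phi$ by a nonzero constant, we may assume
$$\phi<0\ \text{ on }(-\infty,\zeta_1),\qquad|\phi(u)|\ge\min_i|u-\zeta_i|/\rho\ \text{ for all }u .$$

**The examples.** Input coordinates after the third are zero. Let $X_\epsilon$ consist of the inputs $(\zeta_i\pm\rho\epsilon,0,1)$, labeled 1 where $\phi>0$ and 2 where $\phi<0$. Put $u^*=\zeta_1+3\rho$ and $x_s=(u^*,-s,1)$.

For (a), let $g(u)=g_w(u,0,1)$. Since $\log(1+e^{-1})>1/4$, we have $g\ge1$ at the examples labeled 1 and $g\le-1$ at those labeled 2. So $g$ has zeros $\omega_i$ with $|\omega_i-\zeta_i|<\rho\epsilon$. By the same count as above, it has exactly one breakpoint between consecutive zeros, and no others.

Hence $g$ is affine on $[\omega_1,u^*]$ or on $[u^*,\omega_2]$, and the first case applies if $N=1$. In either case, the zero at one end is within $2\rho\epsilon$ of a point of the interval where $g\ge1$. That zero is at distance at least $2\rho$ from $u^*$. Therefore $g(u^*)\ge1/\epsilon$.

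For (b), write $(u,u',v)$ for the first three input coordinates. Let $w_{B,\theta}$ compute
$$B\,\Phi(u+2u'/\theta,\,v)(e_1-e_2)=\frac B\theta\,\Phi(\theta u+2u',\,\theta v)(e_1-e_2).$$
Spreading the factor $B/\theta$ evenly over the layers gives $|w_{B,\theta}|^L\le KB/\theta$. On $X_\epsilon$, the correct logit is at least $B\epsilon$ and all others are nonpositive, so the loss is at most $ke^{-B\epsilon}$.

At $x_s$, the function $\phi$ is evaluated at $u^*-2s/\theta$. For $s\ge\theta$ this point is at most $-1$, so $\phi\le-1$ and the loss is at most $ke^{-B}$. For $s<\theta$ it lies in $[-2,1]$, where $\phi$ is bounded, so the loss is at most $KB$. ∎
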